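# Minimax sample sizes for smooth estimation of multivariate cumulative distribution functions on the nonnegative orthant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of observations needed to estimate a $d$-variate cumulative distribution function (cdf) with a prescribed relative error is determined. For densities on the nonnegative orthant whose logarithm is Lipschitz in each coordinate, the minimax sample size is found up to absolute constants, in every dimension and at every point, however close to the boundary. In the interior, and for relative error $\varepsilon$, it is smaller than the sample size of the empirical cdf by a factor of order $e^T/(1+T)^{5/2}$, where $T$ is explicit and of order $\sqrt{\varepsilon d}$. The second-order gain that smoothing brings in fixed dimension thus becomes an unbounded gain as the dimension grows, and probabilities far below $1/n$ can be estimated. The bound is attained by a new estimator that counts near misses and rescales the count by $k!/k^k$. Under local smoothness of order $\beta$ alone, the logarithm of the optimal gain is shown to grow like $(\varepsilon d^\beta)^{1/(\beta+1)}$ around every density. For $\beta=1$, the Szász–Mirakyan estimator attains this order.

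## 1 Introduction

Many questions in reliability and environmental statistics concern the probability $F(\boldsymbol x)$ that $d$ nonnegative measurements all stay below given thresholds. This probability falls quickly as coordinates are added, so its estimates should be judged by their relative error. The empirical cdf needs about $1/\{\varepsilon^2F(\boldsymbol x)\}$ observations to reach relative error $\varepsilon$. The basic question about smooth cdf estimators is how much of this sample they can save.

In the existing theory, the saving is a vanishing fraction. The empirical cdf is asymptotically minimax (Kiefer and Wolfowitz, 1959). Second-order improvements are known for interpolation (Read, 1972), kernels (Reiss, 1981; Falk, 1983), Bernstein polynomials (Leblanc, 2012) and Poisson weights (Hanebeck and Klar, 2021). Golubev and Levit (1996) found the optimal second-order term on the line. For densities with a compactly supported Fourier transform, the risk can be reduced by a bounded factor (Berg and Politis, 2009; Chacón et al., 2014). All these results keep the dimension fixed. McDonald (2017) lets it grow, but studies the estimation of the density.

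The starting point here is the multivariate Szász–Mirakyan estimator of Lyu, Ouimet and Feng (2026). For independent observations $\boldsymbol X_1,\dots,\boldsymbol X_n$ with cdf $F$ and density $f$ on $[0,\infty)^d$, it is
$$
F_{m,n}(\boldsymbol x)=\frac1n\sum_{i=1}^n\prod_{j=1}^d w_j(X_{ij}),\qquad w_j(y)=\mathsf P\{\mathrm{Poi}(mx_j)\ge my\}.\tag{1.1}
$$
For fixed $d$, their Theorem 2.2 gives
$$
n\,\mathsf{Var}\{F_{m,n}(\boldsymbol x)\}=F(\boldsymbol x)\{1-F(\boldsymbol x)\}-m^{-1/2}\sum_{j=1}^d\partial_{x_j}F(\boldsymbol x)\sqrt{x_j/\pi}+O(m^{-1}).\tag{1.2}
$$
Each coordinate contributes to the correction, whose relative size is therefore $d/\sqrt m$. We show that these contributions multiply when $d/\sqrt m$ is not small. We then find the largest gain available to any estimator. The main result, Theorem 3.1, is a single formula for the minimax sample size that covers the interior and the boundary in all dimensions. To our knowledge, it is the first such result for cdf estimation.

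The optimal estimator is defined as follows. Fix $\boldsymbol x\in(0,\infty)^d$ and $k\in\{1,\dots,d\}$. For $\boldsymbol y\in\mathbb R^d$, call $s_j=x_j-y_j$ the *slacks* of $\boldsymbol y$, and order them as $s_{(1)}\le\dots\le s_{(d)}$. Let $\Phi_k$ be the map that preserves this order, fixes $s_{(k)},\dots,s_{(d)}$, and multiplies the gap $s_{(i+1)}-s_{(i)}$ by $k/i$ for each $i<k$. With $[\boldsymbol 0,\boldsymbol x]=\prod_j[0,x_j]$, set
$$
\widehat F_{k,n}(\boldsymbol x)=\frac{k!}{k^k}\cdot\frac1n\sum_{i=1}^n\mathbf 1\big\{\boldsymbol X_i\in\Phi_k([\boldsymbol 0,\boldsymbol x])\big\}.\tag{1.3}
$$
For $k=1$, this is the empirical cdf $F_n$. At $\boldsymbol x=(t,\dots,t)$, an observation is counted exactly when the mean of its $k$ largest coordinates is at most $t$.

The idea of enlarging a rare event and rescaling the count is used in extreme value theory, where the scale factor comes from a tail model (de Haan and Sinha, 1999; Drees and de Haan, 2015). Rescaling the spacings of order statistics goes back at least to Rényi (1953). Our lower bounds use two-point testing, as in Donoho and Liu (1991). Their general theory determines the optimal *error* up to a constant. More precision is needed here, because a constant factor in $\varepsilon$ changes the sample size by an unbounded factor.

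An estimator $\widehat F$ is called *$(\varepsilon,\delta)$-accurate* at $f$ if
$$
\mathsf P_f\{e^{-\varepsilon}F(\boldsymbol x)\le\widehat F\le e^{\varepsilon}F(\boldsymbol x)\}\ge1-\delta .
$$
For a class $\mathcal C$ of densities, $n^\star(\mathcal C,\varepsilon,\delta)$ is the least $n$ for which some estimator is $(\varepsilon,\delta)$-accurate at every $f\in\mathcal C$. We always take $0<\varepsilon\le1$ and $0<\delta\le1/8$. The letters $c,C$ denote positive constants that may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. Constants are absolute unless stated otherwise. Finally, $u_+=\max(u,0)$, and $S_r=[2r,1/r]^d$ for $0<r<1/2$.

Section 2 treats interior points, first under a global Lipschitz condition and then under local smoothness. Section 3 gives the general formula and its consequences near the boundary. Section 4 concludes, and Appendix A contains the proofs.

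## 2 Interior properties

The sharp results use one regularity condition, which involves no model for the dependence between coordinates.

**Assumption 1.** The density $f$ is positive on $[0,\infty)^d$, and $|\log f(\boldsymbol y)-\log f(\boldsymbol z)|\le\|\boldsymbol y-\boldsymbol z\|_1$ for all $\boldsymbol y,\boldsymbol z\in[0,\infty)^d$.

A Lipschitz constant $M_j$ in coordinate $j$ reduces to this case on replacing $X_j$ by $M_jX_j$. Products of exponential or Lomax densities are examples, and the class is closed under mixing. Let $\mathcal L(p)$ be the set of densities that satisfy Assumption 1 and $F(\boldsymbol x)\ge p$. Write
$$
\xi_j=e^{x_j}-1,\qquad \xi_{\min}=\min_j\xi_j,\qquad\Lambda=\sum_{j=1}^d\frac1{\xi_j},\qquad p_{\max}=\prod_{j=1}^d(1-e^{-x_j}).
$$
For independent standard exponential coordinates, $F(\boldsymbol x)=p_{\max}$ and $\sum_j\partial_{x_j}F(\boldsymbol x)/F(\boldsymbol x)=\Lambda$. Thus $\Lambda$ plays the role of the sum in (1.2). On $S_r$, it is of order $d$.

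### 2.1 Bias and variance bounds

The map $\Phi_k$ increases volume exponentially in $k$ while moving typical points very little.

**Proposition 2.1.** *The map $\Phi_k$ is a piecewise affine bijection of $\mathbb R^d$ with constant Jacobian $k^k/k!$. It maps $\{s_{(1)}\ge0\}$ onto $\{s_{(1)}+\dots+s_{(k)}\ge0\}$. Moreover, $\Phi_k(\boldsymbol y)\ge\boldsymbol y$ coordinatewise, and*
$$
\|\Phi_k(\boldsymbol y)-\boldsymbol y\|_1=\sum_{i=1}^k\{s_{(i)}-s_{(1)}\}.
$$

*Proof.* See Appendix A.1.

The Jacobian controls the variance of (1.3), and the displacement controls its bias.

**Theorem 2.2.** *Suppose that Assumption 1 holds and that $k/\Lambda\le\min(\xi_{\min},1/60)$. Then*
$$
\bigg|\log\frac{\mathsf E\widehat F_{k,n}(\boldsymbol x)}{F(\boldsymbol x)}\bigg|\le\frac{k^2}{2\Lambda}+C\Big(\frac k\Lambda+\frac{k^3}{\Lambda^2}\Big),
\qquad
\mathsf{Var}\{\widehat F_{k,n}(\boldsymbol x)\}\le\frac{k!}{k^k}\,\frac{\mathsf E\widehat F_{k,n}(\boldsymbol x)}n .
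$$

*Proof.* See Appendix A.2.

The factor $k^k/k!$ is about $2$, $26$ and $2756$ for $k=2$, $5$ and $10$. On $S_r$, every choice $k=o(\sqrt d)$ makes the relative bias vanish as $d\to\infty$.

### 2.2 Minimax sample size and optimal smoothing

Theorem 2.2 suggests taking $k$ just below $\sqrt{2\varepsilon\Lambda}$. No estimator improves on this choice by more than a constant factor in the sample size.

**Theorem 2.3.** *Suppose that $2\varepsilon\le\Lambda\xi_{\min}^2$, which holds whenever $\min_jx_j\ge2\varepsilon$. Put $T=\sqrt{2\varepsilon\Lambda}$. For $0<p\le p_{\max}/110$,*
$$
n^\star(\mathcal L(p),\varepsilon,\delta)\asymp\frac{\log(1/\delta)}{p\,\varepsilon^2}\,(1+T)^{5/2}e^{-T}.
$$
*The upper bound holds for all $p\le p_{\max}$. It is attained by $\widehat F_{k,n}$ with $k=\max(1,\lfloor T\rfloor-k_0)$, where $k_0$ is an absolute constant.*

*Proof.* See Appendix A.3.

Since $nF_n(\boldsymbol x)$ is binomial, the empirical cdf needs a sample of order $\log(1/\delta)/(p\varepsilon^2)$. Its efficiency is therefore of order $(1+T)^{5/2}e^{-T}$, which tends to zero on $S_r$ exactly when $\varepsilon d\to\infty$. For fixed $\varepsilon$ and $\delta$, the optimal sample size even satisfies $n^\star p\to0$ as $d\to\infty$. A probability equal to $p$ is then estimated accurately although, with probability tending to one, the event never occurs in the sample.

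The whole function can be estimated at the cost of a factor of order $d\log(2d/\varepsilon)$. For fixed $\varepsilon$, this is negligible against $e^T$.

**Corollary 2.4.** *Let $\varepsilon\le r$. There are an estimator $\boldsymbol x\mapsto\widehat F(\boldsymbol x)$ and a constant $C_r$, depending only on $r$, with the following property. Under Assumption 1, with probability at least $1-\delta$, the bound $|\log\{\widehat F(\boldsymbol x)/F(\boldsymbol x)\}|\le\varepsilon$ holds simultaneously at all $\boldsymbol x\in S_r$ such that*
$$
nF(\boldsymbol x)\ge C_r\,\frac{d\log(2d/\varepsilon)+\log(1/\delta)}{\varepsilon^2}\,\{1+T(\boldsymbol x)\}^{5/2}e^{-T(\boldsymbol x)} .
$$

*Proof.* See Appendix A.3.

### 2.3 Inefficiency of the empirical cdf under local smoothness

The unbounded gain needs neither a global condition nor a worst-case density. Fix an integer $\beta\ge1$, a number $M\ge1$ and a point $\boldsymbol x\in S_r$. In this subsection and its proofs, constants may depend on $(\beta,M,r)$, but not on $d$.

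**Assumption 2.** The density $f$ is positive on $(0,\infty)^d$. For each $j$ and all values of the other coordinates, the conditional density $q$ of $X_j$ is $\beta$ times continuously differentiable on $[x_j-r,x_j+r]$. On that interval, $q\ge1/M$ and $|q^{(\ell)}|\le M$ for $0\le\ell\le\beta$.

Denote this class by $\mathcal S_\beta(M)$. It contains the independent Gamma model of Lyu et al. (2026), with $M$ free of $d$. The next result replaces the additive correction in (1.2) by an exponential factor.

**Proposition 2.5.** *There is a constant $m_0$ such that, for $f\in\mathcal S_1(M)$ and $m\ge m_0$,*
$$
\bigg|\log\frac{\mathsf EF_{m,n}(\boldsymbol x)}{F(\boldsymbol x)}\bigg|\le\frac{Cd}m,
\qquad
\mathsf{Var}\{F_{m,n}(\boldsymbol x)\}\le\frac{F(\boldsymbol x)}n\exp\Big(-\frac{cd}{\sqrt m}\Big).
$$

*Proof.* See Appendix A.4.

For $\beta=1$, this gives the best possible order of the exponent. More smoothness gives a larger exponent.

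**Theorem 2.6.** *Let $f_*\in\mathcal S_\beta(M)$ be arbitrary, with cdf $F_*$. Put*
$$
p=F_*(\boldsymbol x),\qquad\tau=(\varepsilon d^\beta)^{1/(\beta+1)},\qquad\mathcal N=\{f\in\mathcal S_\beta(2M):|\log(f/f_*)|\le1\}.
$$
*There is a constant $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$,*
$$
\frac{c\,e^{-C\tau}}{p\,\varepsilon^2}\le n^\star(\mathcal N,\varepsilon,1/8)\le\frac{C\,e^{-c\tau}}{p\,\varepsilon^2}.
$$
*The upper bound is attained by an estimator that does not depend on $f_*$. For $\beta=1$, one can take $F_{m,n}$ with $m=\lceil Cd/\varepsilon\rceil$.*

*Proof.* See Appendix A.5.

The empirical cdf reaches relative error $\varepsilon$ when $nF(\boldsymbol x)\asymp\varepsilon^{-2}$. By Theorem 2.6, it is within a constant factor of the optimal sample size if and only if this expected count is at least of order $d^{2\beta}$. Fixed-dimensional asymptotics always lie on that side of the threshold.

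## 3 Near boundary properties

When some $x_j$ is very small, the box $[\boldsymbol 0,\boldsymbol x]$ is thin in that direction, and it pays to widen it before applying $\Phi_k$. For $h>0$, put $a_j=\max(1,h/\xi_j)$ and define
$$
\widehat F_{k,h,n}(\boldsymbol x)=\frac{\widehat F_{k,n}(a_1x_1,\dots,a_dx_d)}{a_1\cdots a_d}.\tag{3.1}
$$
The right width is the solution $h$ of
$$
hK+\sum_{j=1}^d(h-\xi_j)_+=2\varepsilon,\qquad\text{where }K=\sum_{j=1}^d\min(1,h/\xi_j).\tag{3.2}
$$
The solution is unique, because the left side increases continuously from $0$ to $\infty$ with $h$. With this $h$, set
$$
\Gamma=\frac{e^K}{(1+K)^{5/2}}\prod_{j=1}^d\max(1,h/\xi_j).
$$

**Theorem 3.1.** *For every $d\ge1$, every $\boldsymbol x\in(0,\infty)^d$ and every $0<p\le p_{\max}/110$,*
$$
n^\star(\mathcal L(p),\varepsilon,\delta)\asymp\frac{\log(1/\delta)}{p\,\varepsilon^2\,\Gamma},
$$
*with absolute constants. For the upper bound, take (3.1) with $k=\max(1,\lfloor K\rfloor-k_0)$, and replace $h$ by $h/2$ if $k=1$. Under Assumption 1, this estimator is $(\varepsilon,\delta)$-accurate whenever $nF(\boldsymbol x)\ge C\log(1/\delta)/(\varepsilon^2\Gamma)$.*

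*Proof.* See Appendix A.6.

The formula simplifies in fixed dimension. Equation (3.2) implies
$$
\varepsilon\le hK\le2\varepsilon .\tag{3.3}
$$
Hence either $1\le K\le d$ and $h$ is of order $\varepsilon$, or $K<1$ and every $\xi_j$ exceeds $h>\varepsilon$. In both cases, $\Gamma$ is comparable to $\prod_j\max(1,\varepsilon/x_j)$, with constants depending on $d$. The empirical cdf thus loses a factor $\varepsilon/x_j$ for each coordinate within $\varepsilon$ of the boundary. If all coordinates are that small and $p$ is of order $\prod_jx_j$, the sample size is of order $\varepsilon^{-d-2}$, the classical order for estimating a Lipschitz density at a point (Stone, 1980).

**Remark 1.** At $\boldsymbol x=\boldsymbol u/m$, Theorem 3.1 of Lyu et al. (2026) gives $n\mathsf{Var}\{F_{m,n}(\boldsymbol x)\}=F(\boldsymbol x)\{1-F(\boldsymbol x)\}+O(m^{-1})$. They infer that the variance reduction disappears at leading order. However, $F(\boldsymbol x)$ is of order $m^{-d}$ there, so the remainder can hide a reduction, and it does.

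Indeed, under Assumption 1 the density is bounded, continuous and positive. Fix $\boldsymbol u\in(0,\infty)^d$, and let $Z_j,Z_j'\sim\mathrm{Poi}(u_j)$ be independent. By dominated convergence,
$$
m^dn\,\mathsf{Var}\{F_{m,n}(\boldsymbol u/m)\}=m^d\Big[\mathsf EF\Big(\frac{\boldsymbol Z\wedge\boldsymbol Z'}m\Big)-\Big\{\mathsf EF\Big(\frac{\boldsymbol Z}m\Big)\Big\}^2\Big]\to f(\boldsymbol 0)\prod_{j=1}^d\mathsf E(Z_j\wedge Z_j').
$$
The corresponding limit for $F_n$ is $f(\boldsymbol 0)\prod_ju_j$, which is strictly larger.

## 4 Concluding remarks

Smoothing can save all but a vanishing fraction of the sample that the empirical cdf needs. For log-Lipschitz densities, the optimal saving factor is $\Gamma$, up to absolute constants. It is unbounded both in high dimension and near the boundary, and a rescaled count of near misses attains it.

The results have limits. On a fixed cube $S_r$, the value $F(\boldsymbol x)$ is exponentially small in $d$, and the lower bounds show that the sample size remains exponential in $d$. The absolute constants have not been optimized, and the optimal choice of $k$ uses the Lipschitz constants of $\log f$. Unlike (1.1), the estimator (1.3) is not constructed to be a cdf in $\boldsymbol x$. Finally, Theorem 2.6 identifies the order of the exponent but not its constant.

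## Appendix A. Proofs of results

### A.1 Proof of Proposition 2.1

Consider one of the $d!$ cones on which the order of the slacks is fixed. Use as coordinates the gaps $g_i=s_{(i+1)}-s_{(i)}$ for $i<k$, together with $s_{(k)},\dots,s_{(d)}$. In these coordinates, $\Phi_k$ multiplies $g_i$ by $k/i$ and fixes the rest. It therefore maps the cone bijectively onto itself, with Jacobian $\prod_{i<k}(k/i)=k^k/k!$. Zero gaps stay zero, so the definitions agree where cones meet.

We have $\sum_{i\le k}s_{(i)}=ks_{(k)}-\sum_{i<k}ig_i$. The $k$ smallest slacks of $\Phi_k(\boldsymbol y)$ therefore add up to
$$
ks_{(k)}-k\sum_{i<k}g_i=ks_{(1)} .
$$
This identifies the image of $\{s_{(1)}\ge0\}$. No gap shrinks, so no slack increases. Hence $\Phi_k(\boldsymbol y)\ge\boldsymbol y$, and the displacement equals the total decrease of the slacks, which is $\sum_{i\le k}s_{(i)}-ks_{(1)}$. ∎

### A.2 Proof of Theorem 2.2

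The first lemma removes the dependence between coordinates.

**Lemma A.1.** *Suppose that Assumption 1 holds. Conditionally on $\boldsymbol X\le\boldsymbol x$, there are independent uniform variables $U_1,\dots,U_d$ on $[0,1]$ such that*
$$
x_j-X_j\le\xi_jU_j\qquad\text{and}\qquad X_j\le\xi_j(1-U_j),\qquad j=1,\dots,d.
$$

*Proof.* Let $q$ be the density of $X_j$ given $\boldsymbol X\le\boldsymbol x$ and $X_1,\dots,X_{j-1}$. Put $U_j=\int_{X_j}^{x_j}q$. These successive conditional probability transforms are independent and uniform.

Integrating over the remaining coordinates preserves the Lipschitz bound, so $\log q$ is 1-Lipschitz on $[0,x_j]$. Thus $q(u)e^u$ is nondecreasing, and $q$ stochastically dominates the density proportional to $e^{-u}$ on $[0,x_j]$. For $0\le s\le x_j$, this gives
$$
\int_{x_j-s}^{x_j}q\ge\frac{e^s-1}{\xi_j}\ge\frac s{\xi_j}.
$$
Taking $s=x_j-X_j$ proves the first inequality. The same argument for $u\mapsto q(x_j-u)$ proves the second. ∎

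The second lemma bounds a sum of order statistics. The term $C_0\theta$ has no factor growing with $k$, and this is what makes the sample size sharp up to constants.

**Lemma A.2.** *Let $\lambda_1,\dots,\lambda_d\in(0,1]$ have an integer sum $k$. Let $Y^*$ be the sum of the $k$ smallest of the variables $U_j/\lambda_j$, where the $U_j$ are independent and uniform on $[0,1]$. For an absolute constant $C_0$,*
$$
\log\mathsf Ee^{\theta Y^*}\le\theta k/2+C_0(\theta+k\theta^2),\qquad0\le\theta\le1/60 .
$$

*Proof.* Let $N(t)=\#\{j:U_j\le\lambda_jt\}$. Then $Y^*=\int_0^\infty(k-N(t))_+\,dt=Y_0+R_1+R_2+R_3$, where
$$
Y_0=\int_0^1(k-N),\quad R_1=\int_0^1(N-k)_+,\quad R_2=\int_1^2(k-N)_+,\quad R_3=\int_2^\infty(k-N)_+ .
$$
We have $Y_0=k-\sum_jV_j$, where the variables $V_j=(1-U_j/\lambda_j)_+$ satisfy $\mathsf EV_j=\lambda_j/2$ and $\mathsf EV_j^2=\lambda_j/3$. Since $e^{-u}\le1-u+u^2/2$ for $u\ge0$,
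$$
\log\mathsf Ee^{\theta Y_0}\le\theta k/2+\theta^2k/6,\qquad\theta\ge0.\tag{A.1}
$$

The remainders are handled by Bernstein's inequality. Let $B$ be a sum of independent Bernoulli variables with variance at most $2v$. If $\rho>0$ and $z\ge\max(\rho,\sqrt{v\rho})$, then
$$
\mathsf P\{\pm(B-\mathsf EB)\ge z\}\le\exp\Big(-\frac{z^2}{4v+2z/3}\Big)\le e^{-3\rho/14}.\tag{A.2}
$$

*The term $R_1$.* For $t\le1$, the variable $N(t)$ has mean $kt$ and variance at most $k$. Put $z=\max(\rho,\sqrt{k\rho})$ and $u=\rho/z$. If $N(1)\le k+z$ and $N(1-u)\le k$, then $R_1\le zu=\rho$. The second condition holds almost surely when $u=1$. Otherwise $\mathsf EN(1-u)=k-z$. Two applications of (A.2) give $\mathsf P(R_1>\rho)\le2e^{-3\rho/14}$.

*The term $R_2$.* Let $v=\sum_j\lambda_j(1-\lambda_j)$. For $0\le u\le1$,
$$
\mathsf EN(1+u)-k=\sum_j\min(1-\lambda_j,\lambda_ju)\ge uv,\qquad\mathsf{Var}\,N(1+u)\le2v.\tag{A.3}
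$$
Put $z=\max(\rho,\sqrt{v\rho})$ and $u=\rho/z$. Suppose that $N(1)\ge k-z$, and that either $u=1$ or $N(1+u)\ge k$. Then $R_2\le zu=\rho$. When $u<1$, we have $uv=z$. Hence (A.2) and (A.3) give $\mathsf P(R_2>\rho)\le2e^{-3\rho/14}$.

*The term $R_3$.* Let $Z=(k-N(2))_+$. By (A.3) with $u=1$ and (A.2) with $z=\rho+v$, we have $\mathsf P(Z\ge\rho)\le e^{-3\rho/14}$.

Regard the $U_j/\lambda_j$ as arrival times. Condition on the history up to a time $t$ that is either $2$ or a later arrival time. The pending arrivals are then independent and uniform on the intervals $(t,1/\lambda_j)$. Their rates $\lambda_j$ add up to at least $k-N(t)$, because each $\lambda_j\le1$. If $k-N(t)=i\ge1$, the next waiting time therefore exceeds $w$ with probability at most $e^{-iw}$. Its contribution to $R_3$ is $i$ times its length, and so is stochastically smaller than a standard exponential variable. There are $Z$ such contributions, so $\mathsf Ee^{R_3/10}\le\mathsf E(10/9)^Z\le C$.

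The three bounds and Hölder's inequality give $\mathsf Ee^{R/30}\le C$ for $R=R_1+R_2+R_3$. By Jensen's inequality, $\log\mathsf Ee^{2\theta R}\le60\,\theta\log C$ for $\theta\le1/60$. The Cauchy–Schwarz inequality and (A.1) finish the proof. ∎

We now prove the theorem. By Proposition 2.1, the set $\Phi_k([\boldsymbol 0,\boldsymbol x])$ lies in the orthant, and a change of variables gives
$$
\frac{\mathsf E\widehat F_{k,n}(\boldsymbol x)}{F(\boldsymbol x)}=\mathsf E\bigg[\frac{f(\Phi_k(\boldsymbol X))}{f(\boldsymbol X)}\,\bigg|\,\boldsymbol X\le\boldsymbol x\bigg].
$$
Let $Y$ be the sum of the $k$ smallest slacks of $\boldsymbol X$. By Proposition 2.1 and Assumption 1, the ratio inside the expectation lies between $e^{-Y}$ and $e^Y$. Since $\mathsf Ee^{-Y}\ge1/\mathsf Ee^Y$,
$$
\bigg|\log\frac{\mathsf E\widehat F_{k,n}(\boldsymbol x)}{F(\boldsymbol x)}\bigg|\le\log\mathsf E(e^Y\mid\boldsymbol X\le\boldsymbol x).\tag{A.4}
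$$
Put $\theta=k/\Lambda$ and $\lambda_j=\theta/\xi_j$, so that $\lambda_j\le1$ and $\sum_j\lambda_j=k$. Lemma A.1 gives $Y\le\theta Y^*$, and Lemma A.2 then gives the bias bound. The variance bound holds because $\widehat F_{k,n}$ is an average of independent variables with values in $\{0,k!/k^k\}$. ∎

### A.3 Proofs of Theorem 2.3 and Corollary 2.4

Both results follow from Theorem 3.1, whose proof does not use them. If $2\varepsilon\le\Lambda\xi_{\min}^2$, then $h=\sqrt{2\varepsilon/\Lambda}$ is at most $\xi_{\min}$ and solves (3.2). Hence $K=T$ and all $a_j=1$, which gives Theorem 2.3. The condition $\min_jx_j\ge2\varepsilon$ is sufficient because $\Lambda\xi_{\min}\ge1$ and $\xi_j\ge x_j$.

For the corollary, Assumption 1 gives $F(\boldsymbol x)\ge(1-e^{-x_j})\,\partial_{x_j}F(\boldsymbol x)$. Thus $0\le\partial_{x_j}\log F\le L$ on $S_r$, where $L=1/(1-e^{-2r})$. Take the grid of mesh $\varepsilon/(2Ld^2)$ in $S_r$ that starts at the lower corner. The logarithm of its cardinality is at most $C_rd\log(2d/\varepsilon)$. If $\boldsymbol z$ is obtained by rounding $\boldsymbol x$ down to the grid, then
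$$
0\le\log\{F(\boldsymbol x)/F(\boldsymbol z)\}\le\varepsilon/(2d).
$$

Let $\widehat F(\boldsymbol x)$ be the estimator of Theorem 3.1 at $\boldsymbol z$, with accuracy $\varepsilon'=\varepsilon\{1-1/(2d)\}$. Since $\Lambda(\boldsymbol z)\ge\Lambda(\boldsymbol x)$ and $T(\boldsymbol x)\le\sqrt d$, we have $\sqrt{2\varepsilon'\Lambda(\boldsymbol z)}\ge T(\boldsymbol x)-1/2$. The gain $\Gamma$ at $(\boldsymbol z,\varepsilon')$ is therefore at least $c\,e^{T(\boldsymbol x)}\{1+T(\boldsymbol x)\}^{-5/2}$. Divide $\delta$ by the cardinality of the grid, and take a union bound over the grid points that meet the sample size condition of Theorem 3.1. ∎

### A.4 Proof of Proposition 2.5

We replace one coordinate at a time, as in Lindeberg's method. Let $\omega_1,\dots,\omega_d$ be nonnegative functions. Suppose that, for each $j$, every conditional density $q$ of $X_j$ given the other coordinates satisfies $\int\omega_jq\le e^\alpha Q(x_j)$, where $Q$ is the cdf of $q$. Conditioning on the other coordinates lets us replace $\omega_j(X_j)$ by $e^\alpha\mathbf 1\{X_j\le x_j\}$, successively for $j=1,\dots,d$. Hence
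$$
\mathsf E\prod_{j=1}^d\omega_j(X_j)\le e^{d\alpha}F(\boldsymbol x).\tag{A.5}
$$
The same holds with both inequalities reversed. Note that $r/M\le Q(x_j)\le1$ under Assumption 2.

Let $w_j$ be as in (1.1), and let $Z,Z'\sim\mathrm{Poi}(mx_j)$ be independent. As in the variance calculation of Lyu et al. (2026),
$$
\int w_jq=\mathsf EQ(Z/m),\qquad\int w_j^2q=\mathsf EQ\{(Z\wedge Z')/m\}.
$$
For all $u\ge0$, we have $|Q(u)-Q(x_j)-q(x_j)(u-x_j)|\le C(u-x_j)^2$. This follows from Taylor's formula when $|u-x_j|\le r$, and from $0\le Q\le1$ and $q(x_j)\le M$ otherwise.

Moreover, $\mathsf E(Z\wedge Z')=mx_j-\mathsf E|Z-Z'|/2$. When $mx_j\ge1$, Hölder's inequality gives
$$
\mathsf E|Z-Z'|\ge\frac{\{\mathsf E(Z-Z')^2\}^{3/2}}{\{\mathsf E(Z-Z')^4\}^{1/2}}\ge c\sqrt{mx_j}.
$$
For $m\ge m_0$, it follows that
$$
e^{-C/m}\le\frac{\int w_jq}{Q(x_j)}\le e^{C/m},\qquad\frac{\int w_j^2q}{Q(x_j)}\le e^{-c/\sqrt m}.
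$$
Apply (A.5) and its reverse with $\omega_j=w_j$, and then (A.5) with $\omega_j=w_j^2$. ∎

### A.5 Proof of Theorem 2.6

*Upper bound.* Let $P$ be the polynomial of degree less than $\beta$ such that $\int_{-1}^0P(u)u^\ell\,du=\int_0^1u^\ell\,du$ for $0\le\ell<\beta$. Put $\phi=\mathbf 1_{(0,1]}-P\,\mathbf 1_{[-1,0]}$. Fix $t>0$ so small that $tP\le1$ on $[-1,0]$ and $t\int\phi^2\le1$. For small $h$, define the nonnegative weights
$$
w_j(y)=\mathbf 1\{y\le x_j\}+t\,\phi\{(y-x_j)/h\}.
$$
Let $q$ be a conditional density of some $f\in\mathcal S_\beta(2M)$. The moments of $\phi$ of order less than $\beta$ vanish, and $\int_{-1}^0P=1$. Taylor's formula therefore gives
$$
\Big|\int w_jq-Q(x_j)\Big|\le Ch^{\beta+1},\qquad
\int w_j^2q-Q(x_j)\le h\,q(x_j)\Big(-2t+t^2\!\int\phi^2\Big)+Ch^2\le-ch .
$$

Take $h=(c_1\varepsilon/d)^{1/(\beta+1)}$ with $c_1$ small, and let $W=\prod_jw_j(X_j)$. By (A.5) and its reverse,
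$$
|\log\{\mathsf EW/F(\boldsymbol x)\}|\le\varepsilon/2,\qquad\mathsf EW^2\le e^{-c\tau}F(\boldsymbol x).
$$
For $\beta=1$, Appendix A.4 gives the same two bounds for the weights in (1.1) with $m=\lceil Cd/\varepsilon\rceil$. By Chebyshev's inequality, the sample mean of $W$ is $(\varepsilon,1/8)$-accurate once $nF(\boldsymbol x)\ge Ce^{-c\tau}/\varepsilon^2$. On $\mathcal N$, we have $F(\boldsymbol x)\ge p/e$. Rounding $n$ up to an integer is harmless, since $(\mathsf EW)^2\le\mathsf EW^2$ implies $e^{-c\tau}/p\ge1/e$.

*Lower bound.* We use the following two-point bound. If $f_0,f_1\in\mathcal C$ have cdfs satisfying $F_1(\boldsymbol x)>e^{2\varepsilon}F_0(\boldsymbol x)$, then
$$
n^\star(\mathcal C,\varepsilon,\delta)\ge\frac{\log(1/\delta)}{3\chi^2},\qquad\text{where }\chi^2=\int\frac{(f_0-f_1)^2}{f_1}.\tag{A.6}
$$
Indeed, an accurate estimator yields a test with both error probabilities at most $\delta$. The two error probabilities of any test add up to at least $\frac12e^{-n\chi^2}$ (Tsybakov, 2009, Lemmas 2.6 and 2.7). Finally, $\log\{1/(4\delta)\}\ge\frac13\log(1/\delta)$ for $\delta\le1/8$.

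Fix smooth functions $\psi:\mathbb R\to[0,\infty)$ and $H:\mathbb R\to[0,1]$ whose derivatives of orders $1,\dots,\beta$ are bounded. Choose them so that $\psi=0$ on $(-\infty,0]$, $\psi(u)\ge u-1$, $H(0)=1$, and $H=0$ on $[1,\infty)$. With a new choice of $t$ and $h$, put
$$
\kappa=\frac r{2M},\qquad t=\frac{4\varepsilon}\kappa,\qquad h=\Big(\frac{C_1t}{1+\tau}\Big)^{1/\beta},
$$
$$
S(\boldsymbol y)=\sum_{j=1}^d\psi\Big(\frac{y_j-x_j}h\Big),\qquad G=H\Big(\frac S{1+\tau}\Big).
$$
For $h\le1$ and $1\le\ell\le\beta$, the chain rule gives
$$
|\partial_{y_j}^\ell(tG)|\le\frac{Ct}{(1+\tau)h^\beta}=\frac C{C_1}.
$$
Choose $C_1$ to make this at most $2^{-\beta-1}$. Then choose $\varepsilon_0$ so that $t\le1/4$ and $h\le r\kappa/16$.

Take $f_1=f_*$ and $f_0=f_*(1-tG)/(1-t\,\mathsf EG)$, where expectations are under $f_*$. Each conditional density of $f_0$ equals $q(1-tG)$ divided by a number in $[3/4,1]$. Leibniz's rule then shows that $f_0\in\mathcal N$.

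Each coordinate exceeds $x_j+r/2$ with probability at least $\kappa$. Hence, with probability at least $\kappa/2$, at least $\kappa d/2$ coordinates do so. On that event,
$$
S\ge\frac{\kappa d}2\cdot\frac r{4h}\ge2d\ge1+\tau ,
$$
so $G=0$. Thus $\mathsf EG\le1-\kappa/2$. Since $G=1$ on $[\boldsymbol 0,\boldsymbol x]$,
$$
\frac{F_0(\boldsymbol x)}{F_1(\boldsymbol x)}=\frac{1-t}{1-t\,\mathsf EG}\le1-\frac{t\kappa}2<e^{-2\varepsilon}.
$$

It remains to bound $\chi^2$, which is at most $4t^2\mathsf EG$. The functions $\omega_j(y)=\exp[-\psi\{(y-x_j)/h\}]$ satisfy
$$
\int\omega_jq\le Q(x_j)+eMh+e^{1-r/h}\le e^{Ch}Q(x_j).
$$
By Markov's inequality and (A.5), $\mathsf EG\le e^{1+\tau}\mathsf Ee^{-S}\le p\,e^{1+\tau+Cdh}$. Also, $dh\le C\{\tau^{\beta+1}/(1+\tau)\}^{1/\beta}\le C\tau$. Therefore $\chi^2\le Cp\,\varepsilon^2e^{C\tau}$, and (A.6) concludes the proof. ∎

### A.6 Proof of Theorem 3.1

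Constants are again absolute. Let $h$ and $K$ be given by (3.2), and write
$$
\lambda_j=\min(1,h/\xi_j),\qquad a_j=\max(1,h/\xi_j),\qquad A=\prod_ja_j,\qquad\Delta=\sum_j(h-\xi_j)_+ .
$$
Thus $\sum_j\lambda_j=K$ and $hK+\Delta=2\varepsilon$. At most $K$ indices satisfy $\xi_j<h$, so $\Delta\le hK$. This gives (3.3), and also $\Delta\le\varepsilon$.

*Upper bound.* Fix an integer $k_0\ge\max(240,\,10C_0+3)$. The estimator $\widehat F$ in the theorem is a binomial count divided by $nJ$, where $J$ is the Jacobian of the widening followed by $\Phi_k$. Let $b=|\log\{\mathsf E\widehat F/F(\boldsymbol x)\}|$. We claim that
$$
J\ge\frac{c\,Ae^K}{\sqrt{1+K}},\qquad b\le\varepsilon-\eta,\qquad\text{where }\eta=\frac{\varepsilon}{2(1+K)}.\tag{A.7}
$$

Suppose first that $k=1$, so that $K<k_0+2$ and the width is $h/2$. Then $J\ge2^{-K}A$. Since $x_j\le\xi_j$, the widening moves each point of $[\boldsymbol 0,\boldsymbol x]$ by at most $\sum_j(h/2-\xi_j)_+\le\Delta/2\le\varepsilon/2$. Hence $b\le\varepsilon/2$, and (A.7) holds.

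Suppose next that $k\ge2$. Then $J=Ak^k/k!$, and Stirling's formula gives the bound on $J$. The change of variables used for (A.4) gives $b\le\log\mathsf Ee^{D+Y}$, with expectations conditional on $\boldsymbol X\le\boldsymbol x$. Here $D=\sum_j(a_j-1)X_j$, and $Y$ is the sum of the $k$ smallest of the variables $a_j(x_j-X_j)$. By Lemma A.1,
$$
D\le\sum_j(h-\xi_j)_+(1-U_j),\qquad a_j(x_j-X_j)\le\frac{hU_j}{\lambda_j}\le\frac{hU_j}{k\lambda_j/K}.
$$
Hoeffding's lemma and the bound $hK\le2$ yield
$$
\log\mathsf Ee^{2D}\le\Delta+Kh^2/2\le\Delta+h .
$$
The rates $k\lambda_j/K$ are at most one and add up to $k$. Moreover, $2h\le4/K\le1/60$. Lemma A.2 therefore yields
$$
\log\mathsf Ee^{2Y}\le hk+C_0(2h+4kh^2)\le hk+10C_0h .
$$
By the Cauchy–Schwarz inequality,
$$
b\le\frac{\Delta+hk+(10C_0+1)h}2=\varepsilon-\frac h2\,(K-k-10C_0-1)\le\varepsilon-h .
$$
Since $h\ge\varepsilon/K$, this proves (A.7).

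The count has success probability $\pi=J\,\mathsf E\widehat F\ge JF(\boldsymbol x)/e$. By Chernoff's bound,
$$
\mathsf P\{|\log(\widehat F/\mathsf E\widehat F)|>\eta\}\le2\exp(-n\pi\eta^2/12)\le2\exp\{-c\,nF(\boldsymbol x)\,\varepsilon^2\,\Gamma\}.
$$
Together with $b\le\varepsilon-\eta$, this proves the accuracy statement. For independent standard exponential coordinates, the inequality $\pi\le1$ gives $p_{\max}\Gamma\le C$. Rounding $n$ up to an integer therefore affects only the constant.

*Lower bound.* Let $z_j=\{x_j-\log(1+h)\}_+$, so that $z_j=0$ exactly when $\xi_j\le h$. On $[0,\infty)^d$, define
$$
g(\boldsymbol y)=\Big\{hK-\sum_{j=1}^d(y_j-z_j)_+\Big\}_+,\qquad\varphi_1(\boldsymbol y)=e^{-\sum_jy_j},\qquad\varphi_0=\varphi_1e^{-2g}.
$$
As a function of any one coordinate, $\log\varphi_0$ is continuous and piecewise linear with slopes $\pm1$. Both $\varphi_0$ and $\varphi_1$ therefore satisfy the inequality in Assumption 1.

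*Step 1: separation.* Let $E$ be a standard exponential variable. Direct integration gives
$$
\mathsf E\{e^{2(E-z_j)_+}\mid E\le x_j\}=\begin{cases}1+h\lambda_j,&\xi_j>h,\\ 1+\xi_j,&\xi_j\le h.\end{cases}
$$
In both cases, this equals $1+h\lambda_j-(h-\xi_j)_+$. The product over $j$ is thus strictly less than $e^{hK-\Delta}$. Since $hK-\sum_j(y_j-z_j)_+\le g\le hK\le2$, we obtain
$$
e^{-4}\le\frac1{p_{\max}}\int_{[\boldsymbol 0,\boldsymbol x]}\varphi_0<e^{-2hK}e^{hK-\Delta}=e^{-2\varepsilon}.\tag{A.8}
$$

*Step 2: size of the perturbation.* Split the orthant according to the set $I=\{j:y_j>z_j\}$. The definitions give
$$
\int_0^{z_j}e^{-y}\,dy=(1-e^{-x_j})(1-\lambda_j),\qquad e^{-z_j}\le(1-e^{-x_j})\,\lambda_ja_j\,\frac{1+h}h .
$$
For $j\in I$, bound $e^{-y_j}$ by $e^{-z_j}$ and use the identity
$$
\int_{[0,\infty)^N}\Big(u-\sum_{i=1}^Nv_i\Big)_+^2\,d\boldsymbol v=\frac{2u^{N+2}}{(N+2)!}.
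$$
With $\zeta=K(1+h)$, this yields
$$
\int g^2\varphi_1\le2(hK)^2\,p_{\max}\,A\sum_I\Big\{\prod_{j\in I}\lambda_j\prod_{j\notin I}(1-\lambda_j)\Big\}\frac{\zeta^{|I|}}{(|I|+2)!}.
$$
The weights in braces add up to one. Every $\mathrm{Poi}(\zeta)$ point probability is at most $C\zeta^{-1/2}$. Hence $\zeta^N/(N+2)!\le Ce^\zeta(1+\zeta)^{-5/2}$ for all $N\ge0$ when $\zeta\ge1$, and this bound is trivial when $\zeta<1$. Since $K\le\zeta\le K+2$ and $hK\le2\varepsilon$,
$$
\int g^2\varphi_1\le C\,p_{\max}\,\varepsilon^2\,\Gamma.\tag{A.9}
$$

*Step 3: normalization.* Put $w=e^4p/p_{\max}$, which is at most $1/2$, and $\mu=\int(\varphi_1-\varphi_0)$. Let $\nu_t$ be the probability density on the orthant proportional to $\exp(-\sum_j|y_j-t|)$. Define
$$
f_1=w\varphi_1+(1-w)\nu_t,\qquad f_0=w\varphi_0+(1-w+w\mu)\nu_t .
$$
These are probability densities. They satisfy Assumption 1, because its inequality is preserved under sums of positive functions.

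As $t\to\infty$, the mass that $\nu_t$ gives to $[\boldsymbol 0,\boldsymbol x]$ tends to zero. By (A.8), for large $t$ we have $F_0(\boldsymbol x)\ge p$ and $F_1(\boldsymbol x)>e^{2\varepsilon}F_0(\boldsymbol x)$. In particular, $f_0,f_1\in\mathcal L(p)$.

Finally, $0\le\varphi_1-\varphi_0\le2g\varphi_1$, so $\mu^2\le4\int g^2\varphi_1$. The inequality $(u+v)^2/(u'+v')\le u^2/u'+v^2/v'$, valid for $u',v'>0$, and (A.9) give
$$
\int\frac{(f_0-f_1)^2}{f_1}\le w\int\frac{(\varphi_0-\varphi_1)^2}{\varphi_1}+\frac{w^2\mu^2}{1-w}\le8w\int g^2\varphi_1\le C\,p\,\varepsilon^2\,\Gamma .
$$
The lower bound now follows from (A.6). ∎
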